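# Answering Path Queries under Frontier-Guarded and Tame Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baget, Bienvenu, Mugnier and Thomazo proved that answering two-way conjunctive regular path queries (CRPQs) under guarded existential rules is 2ExpTime-complete in combined complexity and PTime-complete in data complexity. It is ExpTime-complete when arity is bounded and heads are atomic. We obtain the first two bounds for a larger class, which we call frontier-tame. In this class, frontier-guarded rules and sticky rules may feed each other recursively, provided that predicates derived by the sticky rules never serve as guards and are themselves guarded in the bodies of the other rules. For guarded rules, we show that the ExpTime bound only requires the non-guard body atoms to have bounded arity. This proves the conjecture of Baget et al. on rules with several head atoms. We also give tight bounds for weakly frontier-guarded and for warded rules. Finally, we add XPath-style nested tests to queries. They change neither the data complexity nor the unbounded-arity combined complexity under linear, guarded and (weakly) frontier-guarded rules, but they make query answering undecidable over a fixed sticky knowledge base.

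## 1 Introduction

In *ontology-mediated query answering*, a query is evaluated over a database together with everything that an ontology implies about it. When the ontology consists of existential rules, these consequences form a possibly infinite structure, the *chase*, and the rules must be restricted to obtain decidability.

Two restrictions are prominent. *Guardedness* (Calì et al., 2013) and its generalization *frontier-guardedness* (Baget et al., 2011) keep the chase tree-like. *Stickiness* (Calì et al., 2012) limits joins but allows cartesian products, so the chase need not be tree-like. Conjunctive queries (CQs) are undecidable under the union of a guarded and a sticky ruleset. They are decidable if the union is *tame*, meaning that the sticky rules do not produce guards (Gottlob et al., 2013).

Much less is known for navigational queries. A *regular path query* (RPQ) asks for a path whose label lies in a regular language. A *conjunctive* RPQ (CRPQ) combines such conditions with ordinary atoms. A *nested* CRPQ may also test, in the middle of a path, whether some other path starts there. All our queries are two-way.

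**Example 1 (Running example).** The following rules say that a submitted project has a follow-up, and that any two projects make a joint bid.

- $(\rho_1)$ $\mathsf{runs}(t,p)\wedge\mathsf{submitted}(p)\to\exists p'\ \mathsf{runs}(t,p')\wedge\mathsf{next}(p,p')$
- $(\rho_2)$ $\mathsf{runs}(t,p)\wedge\mathsf{runs}(t',p')\to\exists b\ \mathsf{bid}(b,p,p')$
- $(\rho_3)$ $\mathsf{bid}(b,p,p')\to\mathsf{lead}(b,p)\wedge\mathsf{partner}(b,p')\wedge\mathsf{submitted}(p)$

Rule $\rho_1$ is guarded but not sticky, and $\{\rho_2,\rho_3\}$ is sticky but not frontier-guarded. Each part uses what the other derives. From one $\mathsf{runs}$-fact, the chase builds infinitely many projects and a bid for each pair, so it contains a subdivided infinite clique. It satisfies the CRPQ
$$\exists b,x,y.\ \mathsf{lead}(b,x)\wedge\mathsf{partner}(b,y)\wedge(\mathsf{next}\cdot\mathsf{next}^*)(x,y).$$

Baget et al. (2026) determined the complexity of CRPQ answering under linear and guarded rules. They conjectured that their ExpTime bound for guarded rules of bounded arity extends to rules with several head atoms. They also left open the complexity for larger classes, such as frontier-guarded rules, and for XPath-style queries. For frontier-guarded rules, a 2ExpTime combined bound follows from work on guarded negation logics (Benedikt et al., 2016; Figueira et al., 2026). That work depends on tree-like models and does not apply to Example 1. For sticky rules alone, single RPQs are decidable (Ostropolski-Nalewaja and Rudolph, 2024). We know of no decidability result for path queries under tame rules.

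**Contributions.** Our main result is Theorem 23. It extends the 2ExpTime and PTime bounds of Baget et al. from guarded to *frontier-tame* rules, a class that contains the tame and the frontier-guarded rules. It extends their ExpTime bound to tame rules of bounded *side arity*. For guarded rules, side arity is the arity of the body atoms other than the guard. This one bound thus covers both of their ExpTime results (linear rules of any arity, guarded rules of bounded arity) and proves their conjecture.

Table 1 lists this result and its consequences. We also extend their NL data bound from linear rules to every frontier-guarded ruleset under which CQs are in NL, even for nested queries.

**Table 1.** Complexity of query answering. Heads are arbitrary, and the bound on side arity is any fixed $a\ge1$. The entry marked † also follows from Figueira et al. (2026).

| Rules | Queries | Data | Combined | Theorem |
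|---|---|---|---|---|
| Tame, bounded side arity | CRPQ | PTime-c | ExpTime-c | 23 |
| Frontier-tame | CRPQ | PTime-c | 2ExpTime-c | 23 |
| Weakly frontier-tame | CRPQ | ExpTime-c | 2ExpTime-c | 25 |
| Warded | CRPQ | PTime-c | ExpTime-c | 25 |
| Linear | nested CRPQ | NL-c | ExpTime-c | 28 |
| Guarded, bounded side arity | nested CRPQ | PTime-c | ExpTime-c | 28 |
| Frontier-guarded | nested CRPQ | PTime-c | 2ExpTime-c † | 28 |
| Weakly frontier-guarded | nested CRPQ | ExpTime-c | 2ExpTime-c | 28 |
| Sticky | nested CRPQ | | undecidable | 29 |

**Paper organization.** Section 2 fixes notation. Section 3 gives an algorithm for sticky rules whose running time is polynomial in the number of rules. Section 4 reduces frontier-tame rules to a very large sticky ruleset and proves the main theorem. Section 5 treats rules in which only some variables need a guard. Sections 6 and 7 concern nested queries. Related work and open questions follow in Sections 8 and 9.

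## 2 Preliminaries

### 2.1 Existential Rule Knowledge Bases

An *instance* is a finite set of ground atoms. Predicates may be nullary. A *rule* $\rho$ has the form $\mathsf{body}(\rho)\to\exists\mathbf z\ \mathsf{head}(\rho)$, where body and head are non-empty conjunctions of constant-free atoms, which we treat as sets. The *frontier* $\mathsf{fr}(\rho)$ consists of the variables common to body and head. A variable is *repeated* if it occurs at least twice in the body. A *knowledge base* (KB) is a pair $(I,\mathcal R)$ of an instance and a finite ruleset.

A *trigger* on a set of atoms is a pair $(\rho,\pi)$, where $\pi$ maps $\mathsf{body}(\rho)$ homomorphically into the set. Applying it adds the image of the head, with fresh *nulls* for $\mathbf z$. A *chase sequence* from a countable set of atoms $J$ is a finite or infinite sequence of applications in which every trigger that arises is applied exactly once. Its result $\mathsf{chase}(J,\mathcal R)$ contains $J$ and satisfies $\mathcal R$. Every homomorphism from $J$ to a model of $\mathcal R$ extends to it.

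**Definition 2 (Sticky rules).** A ruleset $\mathcal S$ is *sticky* if each $\rho\in\mathcal S$ has a set $K_\rho$ of body variables such that:

- (S1) $K_\rho$ contains the repeated variables of $\rho$;
- (S2) each $x\in K_\rho$ occurs in each head atom of $\rho$;
- (S3) if $x\in K_\rho$, and a head atom $\alpha$ of $\rho$ has the same predicate as a body atom $\beta$ of $\rho'\in\mathcal S$, then $\beta$ has a variable of $K_{\rho'}$ at some position where $\alpha$ has $x$.

In the usual definition by variable marking (Calì et al., 2012), the unmarked variables form such sets $K_\rho$.

**Definition 3 (Tame and frontier-tame rules).** Let $\mathcal R$ be given with a partition into $\mathcal G$ and a sticky set $\mathcal S$. A predicate, and each atom that uses it, is *upper* if the predicate occurs in a head of $\mathcal S$, and *base* otherwise. A set of variables of a rule is *covered* if it is empty or contained in one base atom of the body.

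- $\mathcal R$ is *tame* if each rule of $\mathcal G$ has a designated base atom in its body, the *guard*, that contains all body variables. Its other body atoms are *side atoms*.
- $\mathcal R$ is *frontier-tame* if, in each rule of $\mathcal G$, the frontier is covered and so is the set of variables of each upper body atom.

The *side predicates* of a tame set are the predicates of its side atoms and, if some side atom is upper, all predicates of $\mathcal S$. Its *side arity* is their largest arity, or 0 if there are none.

Tame sets are frontier-tame. For $\mathcal S=\emptyset$, the two notions are *guarded* and *frontier-guarded* rules. *Linear* rules are guarded rules without side atoms. Example 1 is tame, with $\mathcal G=\{\rho_1\}$.

### 2.2 A Property of Sticky Rules

Fix a chase sequence from $J$ with a sticky set $\mathcal S$. An atom $\alpha\notin J$ is *generated* by the first trigger $(\rho,\pi)$ that produces it, and its *parents* are the atoms of $\pi(\mathsf{body}(\rho))$. Put $\mathsf{join}(\alpha)=\emptyset$ for $\alpha\in J$, and otherwise
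$$\mathsf{join}(\alpha)=\{\pi(x)\mid x\text{ is repeated in }\rho\}\ \cup\bigcup_{\beta\text{ parent of }\alpha}\mathsf{join}(\beta).$$
The next lemma is the sticky property of Calì et al. (2012), in the form we need.

**Lemma 4.** *Every atom $\alpha$ of the chase satisfies $\mathsf{join}(\alpha)\subseteq\mathsf{terms}(\alpha)$.*

*Proof.* We show by induction along the sequence that $\mathsf{join}(\alpha)\subseteq\pi(K_\rho)$ when $(\rho,\pi)$ generates $\alpha$. The lemma then follows from (S2). Images of repeated variables lie in $\pi(K_\rho)$ by (S1). Suppose that $t\in\mathsf{join}(\beta)$ for a parent $\beta$ generated by $(\rho_0,\pi_0)$. By induction, $t=\pi_0(x)$ for some $x\in K_{\rho_0}$. By (S3), the body atom of $\rho$ that is mapped to $\beta$ has a variable of $K_\rho$ at a position where $\beta$ has $t$. ∎

### 2.3 Queries

A *path* is a sequence $t_0r_1t_1\cdots r_nt_n$ with $n\ge0$, where each $r_i$ is a binary predicate $r$ or its inverse $r^-$, and $r_i(t_{i-1},t_i)$ holds. Each query comes with a non-deterministic finite automaton over these symbols. For states $s,s'$, the *path atom* $\Lambda_{s,s'}(t,t')$ holds if the label of some path from $t$ to $t'$ takes the automaton from $s$ to $s'$. Such a path, together with the sequence of states, is a *run* witnessing the atom. A *CRPQ* is an existentially closed, constant-free conjunction of ordinary atoms and path atoms.

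CRPQs are preserved by homomorphisms. Hence $(I,\mathcal R)\models q$ if and only if $q$ holds in $\mathsf{chase}(I,\mathcal R)$.

This format loses no generality. Several automata can be merged by disjoint union. Several final states can be tried in turn, at a cost exponential in the query only. Constants and answer tuples can be marked by facts with fresh unary predicates. We may also assume that $I$ has a constant and that, apart from one dummy unary fact, it only uses predicates of $\mathcal R$ and $q$.

### 2.4 Query Answering Problem

The problem is to decide whether $(I,\mathcal R)\models q$. In *combined complexity* all three are input. In *data complexity* only $I$ is. We use the following known results.

- Under guarded rules, CQ answering is 2ExpTime-hard. It is ExpTime-hard under a fixed bound on arity (Calì et al., 2013).
- Under weakly guarded rules, it is ExpTime-hard in data complexity (Calì et al., 2013).
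- Under Datalog rules, it is ExpTime-hard. It is PTime-hard in data complexity already for the rule $\mathsf{and}(x,y,z)\wedge\mathsf{true}(x)\wedge\mathsf{true}(y)\to\mathsf{true}(z)$, which expresses propositional Horn inference (Dantsin et al., 2001). This rule is guarded and has side arity 1.
- Under linear rules with arbitrary heads, CRPQ answering is ExpTime-complete in combined complexity and NL-complete in data complexity (Baget et al., 2026).

## 3 CRPQ Answering under Large Sticky Rulesets: Upper Bound

The reduction of Section 4 produces up to doubly exponentially many rules, each with few variables. We therefore need an algorithm whose cost separates these two parameters. In this section $\mathcal S$ is sticky and $M\ge2$ is the total size of $(I,\mathcal S,q)$. The number $\ell$ bounds the size of $q$, all arities, and the number of variables of each rule.

We first normalize $\mathcal S$. A rule $\rho$ with frontier $\mathbf x$ and existential variables $z_1,\dots,z_k$ is replaced by the following rules, with fresh predicates $p_0,\dots,p_k$:

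- $\mathsf{body}(\rho)\to p_0(\mathbf x)$;
- $p_{i-1}(\mathbf x,z_1,\dots,z_{i-1})\to\exists z_i\ p_i(\mathbf x,z_1,\dots,z_i)$ for $1\le i\le k$;
- $p_k(\mathbf x,z_1,\dots,z_k)\to\alpha$ for each $\alpha\in\mathsf{head}(\rho)$.

Giving all these rules the set $K_\rho$ shows that stickiness is preserved. So are $\ell$ and the entailment of $q$. We may thus assume that each head is one atom with at most one occurrence of an existential variable.

### 3.1 Patterns and Shortcuts

A *pattern* is an atom whose arguments are constants of $I$, variables, or the symbol $*$. Each occurrence of $*$ is read as a separate existentially quantified variable. An *item* is a pattern, or a path atom whose arguments are constants of $I$ or variables. For a set $\Gamma$ of items, $\mathsf{tm}(\Gamma)$ consists of the constants of $I$ and the variables of $\Gamma$.

A *shortcut* is a pair $(P,\lambda)$. Here $P$ is a set of at most two patterns, with at most two variables in total, and $\lambda$ is a path atom over $\mathsf{tm}(P)$. The algorithm maintains a table $\mathtt{Short}$ of shortcuts, closed under renaming of variables.

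**Definition 5 (Closure and extension).** The *closure* $\mathsf{Cl}(\Gamma)$ is the least set of items over $\mathsf{tm}(\Gamma)$ that contains $\Gamma\cup I$ and is closed under the following inferences.

- (C1) Replace an argument of a pattern by $*$.
- (C2) From $h(\mathsf{body}(\rho))$ infer $h(\mathsf{head}(\rho))$. Here $\rho\in\mathcal S$, and $h$ maps its variables to $\mathsf{tm}(\Gamma)\cup\{*\}$. It sends the existential variable, if any, to $*$, and it sends no repeated variable to $*$.
- (C3) Infer $\Lambda_{s,s}(t,t)$. From $r(t,t')$ with $t,t'\ne*$, infer $\Lambda_{s,s'}(t,t')$ for each transition $(s,r,s')$, and $\Lambda_{s,s'}(t',t)$ for each transition $(s,r^-,s')$. From $\Lambda_{s,s'}(t,t')$ and $\Lambda_{s',s''}(t',t'')$, infer $\Lambda_{s,s''}(t,t'')$.
- (C4) From $P$ infer $\lambda$, for $(P,\lambda)\in\mathtt{Short}$.

An *extension* of $\Gamma$ is either $\Gamma$ itself or a set $\Gamma\cup\{\beta\}$, where $\beta$ arises from a pattern of $\mathsf{Cl}(\Gamma)$ by replacing one occurrence of $*$ with a variable not in $\Gamma$.

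Note that $\Gamma'\subseteq\mathsf{Cl}(\Gamma)$ implies $\mathsf{Cl}(\Gamma')\subseteq\mathsf{Cl}(\Gamma)$.

**Example 6 (Running example, continued).** Take $\mathcal S=\{\rho_2,\rho_3\}$ and ignore the normalization. The closure of $P=\{\mathsf{runs}(*,x),\mathsf{runs}(*,y)\}$ contains $\mathsf{bid}(*,x,y)$. So $P\cup\{\mathsf{bid}(b,x,y)\}$ is an extension of $P$, and its closure contains $\mathsf{lead}(b,x)$ and $\mathsf{partner}(b,y)$. A shortcut can then record, without mentioning $b$, that $P$ yields a path from $x$ to $y$ labeled $\mathsf{lead}^-\cdot\mathsf{partner}$.

Let $N=\ell^2+2\ell$. A *configuration* is a set of at most $2N$ items with at most $N$ variables, taken up to renaming.

**Algorithm 1.**

1. Start with $\mathtt{Short}=\emptyset$. As long as possible, add a new shortcut $(P,\lambda)$ such that $\lambda\in\mathsf{Cl}(P^+)$ for some extension $P^+$ of $P$.
2. Using the final table, build the graph on configurations that has an edge $\Gamma\to\Gamma'$ whenever $\Gamma'\subseteq\mathsf{Cl}(\Gamma^+)$ for some extension $\Gamma^+$ of $\Gamma$.
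3. Accept if and only if some configuration $\Gamma$ reachable from $\emptyset$ has a map $\sigma:\mathsf{vars}(q)\to\mathsf{tm}(\Gamma)$ with $\sigma(q)\subseteq\mathsf{Cl}(\Gamma)$.

**Proposition 7.** *If Algorithm 1 accepts, then $(I,\mathcal S)\models q$.*

*Proof.* Fix a model of $(I,\mathcal S)$. Call $(P,\lambda)$ valid if every assignment in this model that satisfies $P$ satisfies $\lambda$. Suppose that all shortcuts in the table are valid.

Then every assignment satisfying $\Gamma$ satisfies $\mathsf{Cl}(\Gamma)$. Only (C2) needs an argument. A body variable sent to $*$ occurs once in the body, so the witnesses for the different occurrences of $*$ combine into a match of the body. The head then holds, and it implies $h(\mathsf{head}(\rho))$.

It follows that an assignment satisfying $\Gamma$ extends to one satisfying any given extension of $\Gamma$. Hence Step 1 only adds valid shortcuts, since $\lambda$ does not mention the new variable. Likewise every reachable configuration is satisfiable in the model, and therefore so is $q$. ∎

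### 3.2 Completeness

Fix a chase sequence of $(I,\mathcal S)$ with result $C$, and regard its nulls as variables. Closures now refer to the final table. Constants are *older* than all nulls, and nulls are compared by their time of creation. Let $\mathsf{birth}(z)$ be the atom in which the null $z$ is created, and let $\mathsf{join}(z)=\mathsf{join}(\mathsf{birth}(z))$.

**Lemma 8.** *Let $z$ be a null. All terms of $\mathsf{join}(z)$ are older than $z$. If $z$ occurs in $\alpha\in C$, then $\mathsf{join}(z)\subseteq\mathsf{join}(\alpha)\subseteq\mathsf{terms}(\alpha)$.*

*Proof.* Each term of $\mathsf{join}(z)$ is the image of a body variable in the trigger that creates $z$ or in an earlier one, so it is older than $z$. If $z$ occurs in $\alpha$, then either $\alpha=\mathsf{birth}(z)$ or $z$ occurs in a parent of $\alpha$. The first inclusion follows by induction, and the second is Lemma 4. ∎

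For a finite set $T$ of nulls, let $\alpha^T$ be the pattern obtained from $\alpha$ by replacing the nulls outside $T$ with $*$. Put $B(T)=\{\mathsf{birth}(z)^T\mid z\in T\}$. The variables of $B(T)$ are exactly the members of $T$.

**Lemma 9.** *Let $T$ be a finite set of nulls.*

1. *If $\alpha\in C$ and the nulls of $\mathsf{join}(\alpha)$ lie in $T$, then $\alpha^T\in\mathsf{Cl}(B(T))$. In particular, $\mathsf{Cl}(B(T))$ contains every atom of $C$ whose nulls lie in $T$.*
2. *If $T'\subseteq T$, then $B(T')\subseteq\mathsf{Cl}(B(T))$.*
3. *Let $z$ be a null younger than all members of $T$, such that the nulls of $\mathsf{join}(z)$ lie in $T$. Let $\Pi$ be a set of path atoms over $\mathsf{tm}(B(T))$. Then $B(T\cup\{z\})\cup\Pi$ is an extension of $B(T)\cup\Pi$.*

*Proof.* (1) We use induction along the chase. The claim is immediate if $\alpha\in I$ or if $\alpha=\mathsf{birth}(z)$ with $z\in T$. Otherwise the trigger $(\rho,\pi)$ generating $\alpha$ creates no member of $T$. For a body variable $x$, let $h(x)=\pi(x)$ if this is a constant or lies in $T$. Send all other variables of $\rho$ to $*$. By hypothesis, no repeated variable is sent to $*$. The set $h(\mathsf{body}(\rho))$ consists of the patterns $\beta^T$ for the parents $\beta$ of $\alpha$, and these are in the closure by induction. So (C2) yields $\alpha^T$. The last sentence of (1) follows by Lemma 4.

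(2) Apply (C1).

(3) The null $z$ does not occur in the birth atom of an older null. Hence $B(T\cup\{z\})=B(T)\cup\{\mathsf{birth}(z)^{T\cup\{z\}}\}$. The added pattern arises from $\mathsf{birth}(z)^T$ by replacing one $*$ with $z$, and $\mathsf{birth}(z)^T$ is in the closure by (1). ∎

A *detour* is a run in $C$ of positive length whose inner terms are all nulls younger than both of its ends. The next lemma shows that the birth atoms of the two ends suffice to derive it.

**Lemma 10.** *If a detour witnesses $\lambda=\Lambda_{s,s'}(t,t')$ and $T$ is the set of nulls among $t,t'$, then $\lambda\in\mathsf{Cl}(B(T))$.*

*Proof.* We use induction on the length. For length one, apply Lemma 9(1) and (C3).

Otherwise let $z$ be the oldest inner term. It occurs in a binary atom of the run, so by Lemma 8 the members of $\mathsf{join}(z)$ are terms of the run that are older than $z$. Thus $\mathsf{join}(z)\subseteq\{t,t'\}$. By Lemma 9(3), $B(T\cup\{z\})$ is an extension of $B(T)$.

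Cut the run at every occurrence of $z$. The pieces are shorter detours with ends in $\{t,t',z\}$. By induction, Lemma 9(2) and (C3), we get $\lambda\in\mathsf{Cl}(B(T\cup\{z\}))$. So Step 1 has added $(B(T),\lambda)$ to the table, and (C4) applies. ∎

We now remove the nulls of a match one at a time, youngest first, moving the ends of its paths to older terms. Lemma 8 ensures that the number of nulls to be remembered stays bounded.

**Proposition 11.** *If $(I,\mathcal S)\models q$, then Algorithm 1 accepts.*

*Proof.* Call a set $T$ of nulls *closed* if it contains the nulls of $\mathsf{join}(z)$ for all $z\in T$. Let $\sigma$ be a match of $q$ in $C$. Let $T_0$ consist of the nulls $z$ in the image of $\sigma$, together with the nulls in their sets $\mathsf{join}(z)$. By Lemma 8, a null $y\in\mathsf{join}(z)$ occurs in $\mathsf{birth}(z)$, and so $\mathsf{join}(y)\subseteq\mathsf{join}(z)$. Hence $T_0$ is closed and $|T_0|\le\ell^2$.

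Call a pair $(T,\Pi)$ *good* if:

- $T$ is a closed set of nulls;
- $\Pi$ is a set of at most $\ell$ path atoms that are true in $C$ and whose ends are constants or members of $T$;
- each member of $T$ lies in $T_0$ or is an end of an atom of $\Pi$.

For a good pair we have $|T|\le N$, so $B(T)\cup\Pi$ is a configuration. Let $\Pi_0$ be the image under $\sigma$ of the path atoms of $q$. The pair $(T_0,\Pi_0)$ is good, and $\sigma(q)\subseteq\mathsf{Cl}(B(T_0)\cup\Pi_0)$ by Lemma 9(1). It therefore suffices to show that $B(T)\cup\Pi$ is reachable for every good pair. We use induction on the creation time of the youngest null of $T$, and fix a witnessing run for each atom of $\Pi$.

**Base case: $T=\emptyset$.** Cutting the runs at constants yields detours between constants. Lemma 10 and (C3) give $\Pi\subseteq\mathsf{Cl}(\emptyset)$, so $\Pi$ is reachable.

**Induction step.** Let $z$ be the youngest null of $T$. Each end of a run is $z$ or is older than $z$. Discard every run that has no term older than $z$. From every other run, keep the part between the first and the last occurrence of a term older than $z$, and discard the prefix and the suffix. Let $\Pi'$ consist of the path atoms witnessed by the kept parts. Let $T'$ consist of $T\setminus\{z\}$ and the nulls that are ends of atoms of $\Pi'$.

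We check that $(T',\Pi')$ is good. Suppose that a null $u$ is an end of a kept part but not an end of the original run. Then $u$ shares a binary atom with a neighbor on the discarded side. That neighbor is not older than $z$, so it is younger than $u$. By Lemma 8, $\mathsf{join}(u)$ is contained in the terms of this atom and has only terms older than $u$. Hence $\mathsf{join}(u)=\emptyset$. The set $T\setminus\{z\}$ is closed because $z$ is youngest, so $T'$ is closed. Finally, every end of $\Pi$ other than $z$ remains an end of $\Pi'$, which gives the third condition.

All members of $T'$ are older than $z$, so $B(T')\cup\Pi'$ is reachable by induction. By Lemma 9(3), $\Gamma^+=B(T'\cup\{z\})\cup\Pi'$ is an extension of it. By Lemma 9(2), $B(T)\subseteq\mathsf{Cl}(\Gamma^+)$.

Now cut the discarded parts at every occurrence of $z$. All inner terms of the pieces are younger than $z$, and their ends are constants or lie in $T'\cup\{z\}$. So the pieces are detours. By Lemmas 10 and 9(2), the atoms they witness are in $\mathsf{Cl}(\Gamma^+)$. Concatenating them with $\Pi'$ by (C3) gives $\Pi\subseteq\mathsf{Cl}(\Gamma^+)$. Thus there is an edge from $B(T')\cup\Pi'$ to $B(T)\cup\Pi$. ∎

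### 3.3 Complexity Analysis

**Proposition 12.** *For sticky $\mathcal S$, one can decide $(I,\mathcal S)\models q$ in time $M^{\mathrm{poly}(\ell)}$.*

*Proof.* Algorithm 1 is correct by Propositions 7 and 11. It can be run with a fixed supply of $N+1$ variables. There are then $M^{\mathrm{poly}(\ell)}$ items, shortcuts and instances of (C1)–(C4). Each closure, and all of Step 1, is therefore computed within this bound. A configuration has at most $2N$ items, so there are also $M^{\mathrm{poly}(\ell)}$ configurations. The same bound holds for the maps $\sigma$. ∎

## 4 CRPQ Answering under Tame and Frontier-Tame Rules: Upper Bound

Let $\mathcal R=\mathcal G\cup\mathcal S$. We replace $\mathcal G$ by linear rules $\mathcal L$ such that $\mathcal L\cup\mathcal S$ is sticky. The obstacles are that $\mathcal G$ reads atoms produced by $\mathcal S$, and that its bodies need not be guarded. Section 4.1 gives a linearization that applies to any ruleset but enforces it only locally. Section 4.2 chooses a ruleset for which local enforcement suffices.

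### 4.1 Local Linearization

Let $\mathcal H$ be any ruleset, $I$ an instance, and $\Sigma$ a finite set of predicates. Let $\ell$ bound the arities and the number of variables of each rule. Fix variables $v_1,\dots,v_\ell$ that do not occur in $\mathcal H$. Let $\kappa$ be the number of atoms over these variables with a predicate in $\Sigma$.

**Definition 13 (Request and call).** A *request* is a triple $e=(\rho,h,\tau)$ such that:

- $\rho\in\mathcal H$;
- $h$ maps $\mathsf{fr}(\rho)$ onto the variables $\mathbf v_e=(v_1,\dots,v_k)$, for some $k\ge0$;
- $\tau$ is a set of $\Sigma$-atoms over $\mathbf v_e$.

We write $D_e=h(\mathsf{head}(\rho))\cup\tau$. Its terms are $\mathbf v_e$ and the existential variables $\mathbf z_e$ of $\rho$.

A *call* in a set of atoms $F$ is a pair $(e,\theta)$, where $\theta$ maps $\mathbf v_e$ injectively to $\mathsf{terms}(F)$, $\theta(\tau)\subseteq F$, and $\theta\circ h$ extends to a homomorphism from $\mathsf{body}(\rho)$ to $F$.

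A request records only $\Sigma$-atoms on the frontier. This is why large heads and large guards are inexpensive.

**Definition 14 (Linear translation).** Let $F_0\supseteq I$ and $F_e\supseteq D_e$, for all requests $e$, form the least family of sets with the following property.

> If $(e,\theta)$ is a call in a member $F$ of the family, and $\alpha\in F_e$ is a $\Sigma$-atom over $\mathbf v_e$, then $\theta(\alpha)\in F$.

Take a fresh predicate $p_e$ for each request. Let $\mathsf{calls}(F)$ consist of the atoms $p_e(\theta(\mathbf v_e))$ for the calls $(e,\theta)$ in $F$. Define $I'=F_0\cup\mathsf{calls}(F_0)$, and let $\mathcal L$ consist of the rules
$$p_e(\mathbf v_e)\to\exists\mathbf z_e\ F_e\wedge\mathsf{calls}(F_e).$$

A call remains a call when atoms are added, so the family is obtained by a monotone iteration. The iteration adds no terms to any set. If $M$ is the size of $(I,\mathcal H)$, then the numbers of requests, of candidate calls and of candidate atoms are all at most $(M\cdot2^\kappa)^{\mathrm{poly}(\ell)}$. Hence $(I',\mathcal L)$ is computable in time $(M\cdot2^\kappa)^{\mathrm{poly}(\ell)}$. Each rule of $\mathcal L$ has at most $\ell$ variables, and $\mathcal L$ does not depend on $I$.

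**Lemma 15.** *Every model of $(I,\mathcal H)$ becomes a model of $(I',\mathcal L)$ when $p_e(\mathbf v_e)$ is interpreted as $\exists\mathbf z_e\,D_e$.*

*Proof.* Suppose that an assignment $\mu$ satisfies $F$ and that $(e,\theta)$ is a call in $F$. Since the model satisfies the rule of $e$, the assignment $\mu\circ\theta$ extends to one that satisfies $D_e$.

By this observation, each step of the iteration preserves the following invariant: $F_0$ is true, and every assignment satisfying $D_e$ satisfies $F_e$. The observation also shows that an assignment satisfying $F$ satisfies $\mathsf{calls}(F)$. Hence $I'$ and all rules of $\mathcal L$ hold. ∎

**Lemma 16.** *There is a countable tree whose nodes $n$ carry finite sets of atoms $\mathsf{bag}(n)$, with union $U$, such that $I\subseteq U$, $U$ maps homomorphically to every model of $(I',\mathcal L)$, and:*

- *(T1) the nodes whose bag contains a given term form a connected subtree;*
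- *(T2) a $\Sigma$-atom of $U$ belongs to every bag that contains all its terms;*
- *(T3) every homomorphism from the body of a rule of $\mathcal H$ into a single bag extends to one that maps the head into $U$.*

*Proof.* Each bag will have the form $\iota_n(F)$, for a member $F$ of the family and an injective renaming $\iota_n$. The root carries $F_0$, with the identity renaming.

Let $n$ carry $\iota_n(F)$. For each trigger $(\rho,\pi)$ on $F$, define a call $(e,\theta)$ with $e=(\rho,h,\tau)$ as follows. Let $\theta$ be a bijection from $\mathbf v_e$ onto $\pi(\mathsf{fr}(\rho))$, let $h=\theta^{-1}\circ\pi$ on the frontier, and let $\theta(\tau)$ be the set of *all* $\Sigma$-atoms of $F$ over $\pi(\mathsf{fr}(\rho))$. Give $n$ a child $m$ with bag $\iota_m(F_e)$, where $\iota_m$ agrees with $\iota_n\circ\theta$ on $\mathbf v_e$ and sends $\mathbf z_e$ to fresh nulls.

Properties (T1) and (T3) hold by construction. The bags of $n$ and $m$ have the same $\Sigma$-atoms over their common terms: one inclusion holds by the choice of $\tau$, and the other by Definition 14. Now consider a bag containing a $\Sigma$-atom $\alpha$ and another bag containing its terms. By (T1), all bags between the two contain these terms, so $\alpha$ passes from each to the next. This proves (T2).

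Given a model of $(I',\mathcal L)$, we define a homomorphism $g$ from the root downwards, so that $g\circ\iota_n$ satisfies $F\cup\mathsf{calls}(F)$ at each node. At the root, this says that $I'$ holds. At a child $m$ as above, the atom $p_e(\iota_m(\mathbf v_e))$ is true under $g$. The rule for $p_e$ then provides suitable values for the new nulls. ∎

### 4.2 Making the Rules Local

We first derive projections of the consequences of $\mathcal S$ without creating its nulls. For each $k$-ary predicate $p$ of $\mathcal S$ and each $W\subseteq\{1,\dots,k\}$, take a *projection predicate* $p_W$ of arity $|W|$. It is $p$ itself if $W$ contains all positions, and it is fresh otherwise. Its intended interpretation is the projection of $p$ to $W$. In this subsection, a $p$-atom with occurrences of $*$ denotes the $p_W$-atom formed by its other arguments, where $W$ is the set of their positions.

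**Definition 17 (Projection rules).** The set $\mathcal H_{\mathcal S}$ consists of:

- (P1) the rules $p(x_1,\dots,x_k)\to p_W((x_i)_{i\in W})$;
- (P2) for each $\rho\in\mathcal S$ and each set $X$ of body variables containing the repeated ones, the rule $\rho^X$ obtained by replacing every variable outside $X$, including the existential ones, with $*$.

**Example 18 (Running example, continued).** For $X=\{p\}$ we obtain the rules
$$\mathsf{runs}(*,p)\wedge\mathsf{runs}(*,*)\to\mathsf{bid}(*,p,*),$$
$$\mathsf{bid}(*,p,*)\to\mathsf{lead}(*,p)\wedge\mathsf{partner}(*,*)\wedge\mathsf{submitted}(p).$$
Together with (P1), they supply the side atom of $\rho_1$ without creating any bid.

Unguarded bodies are evaluated piece by piece. For each $\rho\in\mathcal G$, each non-empty $A\subseteq\mathsf{body}(\rho)$ and each $X\subseteq\mathsf{vars}(A)$, take a fresh *subquery predicate* of arity $|X|$. Write $[A,X]$ for the atom that applies it to the variables of $X$, in a fixed order. Its intended interpretation is $A$ with the variables outside $X$ existentially quantified.

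**Definition 19 (Subquery rules).** The set $\mathcal H_{\mathcal G}$ contains the following rules for each $\rho\in\mathcal G$:

- (Q1) $\alpha\to[\{\alpha\},\mathsf{vars}(\alpha)]$, for $\alpha\in\mathsf{body}(\rho)$;
- (Q2) $[A,X]\to[A,X']$, for $X'\subseteq X$;
- (Q3) $[A,X]\wedge[A',X']\to[A\cup A',X\cup X']$, if $\mathsf{vars}(A)\cap\mathsf{vars}(A')\subseteq X\cap X'$;
- (Q4) $[\mathsf{body}(\rho),\mathsf{fr}(\rho)]\to\exists\mathbf z\ \mathsf{head}(\rho)$.

We apply Section 4.1 with one of two choices.

- **Tame case.** Let $\mathcal H=\mathcal G$, and let $\Sigma$ be the set of side predicates. If some side atom is upper, add $\mathcal H_{\mathcal S}$ to $\mathcal H$ and the projection predicates to $\Sigma$.
- **Frontier-tame case.** Let $\mathcal H=\mathcal H_{\mathcal G}\cup\mathcal H_{\mathcal S}$, and let $\Sigma$ consist of the subquery and projection predicates.

In both cases, every model of $\mathcal R$ satisfies $\mathcal H$ under the intended interpretations. For (P2), the argument is the one given for (C2). For (Q3), the side condition ensures that a variable quantified in one part does not occur in the other.

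Let $U$ be given by Lemma 16, and fix a chase sequence with result $C=\mathsf{chase}(U,\mathcal S)$. We show that this chase leaves no rule of $\mathcal G$ unsatisfied.

**Lemma 20.** *Suppose that $\mathcal H_{\mathcal S}$ and the projection predicates have been included. If $\alpha\in C$ has a predicate of $\mathcal S$ and all its terms occur in $\mathsf{bag}(n)$, then $\alpha\in\mathsf{bag}(n)$.*

*Proof.* Let $T=\mathsf{terms}(\alpha)$. Write $\beta|_T$ for $\beta$ with every term outside $T$, constant or null, replaced by $*$. We show by induction along the chase that $\beta|_T\in\mathsf{bag}(n)$ for every $\beta\in C$ that has a predicate of $\mathcal S$ and satisfies $\mathsf{join}(\beta)\subseteq T$. By (T2), it is enough to show that $\beta|_T\in U$.

If $\beta\in U$, this follows from (P1) and (T3). Otherwise let $(\rho,\pi)$ generate $\beta$, and let $X$ be the set of body variables that $\pi$ maps into $T$. It contains the repeated variables. The map $\pi$ sends the body of $\rho^X$ to the atoms $\gamma|_T$ for the parents $\gamma$ of $\beta$. These lie in $\mathsf{bag}(n)$ by induction. The nulls created by the trigger are not in $T$, since $T\subseteq\mathsf{terms}(U)$. Hence $\beta|_T\in\pi(\mathsf{head}(\rho^X))$, and (T3) gives $\beta|_T\in U$.

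By Lemma 4 the claim applies to $\alpha$, and $\alpha|_T=\alpha$. ∎

**Lemma 21.** *$C$ is a model of $(I,\mathcal R)$.*

*Proof.* Only $\mathcal G$ needs checking. Let $(\rho,\pi)$ be a trigger on $C$ with $\rho\in\mathcal G$. The base atoms of the body are mapped into $U$, because $\mathcal S$ generates no base atoms. Each upper atom of the body is covered, so the terms of its image lie in one bag. That image is then in $U$ by Lemma 20. Thus $\pi(\mathsf{body}(\rho))\subseteq U$.

**Tame case.** Take a bag containing the image of the guard. By (T2) it contains the images of the side atoms. By (T3) the head is satisfied.

**Frontier-tame case.** The frontier is covered, so some bag, say that of $n_0$, contains the terms $\pi(\mathsf{fr}(\rho))$. For each body atom $\alpha$, choose a node $n_\alpha$ whose bag contains $\pi(\alpha)$. Take the smallest subtree containing all these nodes, and root it at $n_0$.

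For a node $n$ of this subtree, let $A_n$ be the non-empty set of body atoms $\alpha$ such that $n_\alpha$ is $n$ or lies below $n$. Let $X_n$ be the set of variables of $A_n$ that $\pi$ maps to terms of $\mathsf{bag}(n)$. We show from the leaves upwards that $\pi([A_n,X_n])\in\mathsf{bag}(n)$. Each use of a rule below relies on (T3) to put its conclusion in $U$, and on (T2) to put a $\Sigma$-atom in the required bag.

The set $A_n$ is the disjoint union of *parts*: the singletons $\{\alpha\}$ with $n_\alpha=n$, and the sets $A_m$ for the children $m$ of $n$. For each part $A$, the atom $\pi([A,\mathsf{vars}(A)\cap X_n])$ is in $\mathsf{bag}(n)$. For a singleton, this follows from (Q1). For $A=A_m$, (T1) gives $\mathsf{vars}(A)\cap X_n\subseteq X_m$, so it follows from the induction hypothesis and (Q2).

By (T1) again, a variable shared by two parts belongs to $X_n$. So (Q3) combines the parts one after another, which proves the claim.

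At the root, $A_{n_0}=\mathsf{body}(\rho)$ and $\mathsf{fr}(\rho)\subseteq X_{n_0}$. Rules (Q2) and (Q4) show that the head is satisfied. ∎

### 4.3 Complexity Analysis

The *length* of a rule is its number of occurrences of predicates and variables. We write $|\mathcal R|$ for the number of rules.

**Proposition 22.** *Let $\mathcal R$ be frontier-tame, let $M$ be the size of $(I,\mathcal R,q)$, and let $\ell$ bound the size of $q$ and the length of each rule. Then $(I,\mathcal R)\models q$ if and only if $(I',\mathcal L\cup\mathcal S)\models q$. This can be decided in time $(M\cdot2^\kappa)^{\mathrm{poly}(\ell)}$, where one can take:*

1. *$\kappa\le|\mathcal R|\cdot2^{\mathrm{poly}(\ell)}$ in general;*
2. *$\kappa\le|\mathcal R|\cdot\ell\,(2\ell)^a$ if $\mathcal R$ is tame with side arity $a$;*
3. *$\kappa=0$ if $\mathcal R$ is tame and has no side atoms.*

*Proof.* Every model of $(I,\mathcal R)$ expands to a model of $(I,\mathcal H\cup\mathcal S)$. By Lemma 15 it expands further to a model of $(I',\mathcal L\cup\mathcal S)$. This proves the "if" direction.

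Conversely, suppose that $(I,\mathcal R)\models q$. Then $C\models q$ by Lemma 21. By Lemma 16, $U$ maps to every model of $(I',\mathcal L\cup\mathcal S)$. The homomorphism extends to $C=\mathsf{chase}(U,\mathcal S)$, so that model satisfies $q$.

The set $\mathcal L\cup\mathcal S$ is sticky. Keep the sets $K_\rho$ of $\mathcal S$, and take $K_\rho=\emptyset$ for $\rho\in\mathcal L$. Condition (S1) holds because $\mathcal L$ has no repeated variables. Condition (S3) imposes nothing new on $\mathcal S$, because the bodies of $\mathcal L$ use fresh predicates.

The set $\mathcal H$ has size polynomial in $M\cdot2^{\ell}$, and its arities and numbers of variables per rule are at most $\ell$. So $(I',\mathcal L)$ is computed within the stated time. Proposition 12 then decides entailment within the same bound.

It remains to bound $\kappa$. In general, $\Sigma$ has at most $|\mathcal R|\cdot2^{O(\ell)}$ predicates, each with at most $\ell^\ell$ atoms. In the tame case it has at most $|\mathcal R|\cdot\ell\cdot2^a$ predicates, each with at most $\ell^a$ atoms. Without side atoms it is empty. ∎

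**Theorem 23.** *For rules with arbitrary heads, CRPQ answering is:*

1. *2ExpTime-complete in combined complexity and PTime-complete in data complexity under frontier-tame rules;*
2. *ExpTime-complete in combined complexity and PTime-complete in data complexity under tame rules of side arity at most $a$, for every fixed $a\ge1$.*

*In particular, it is ExpTime-complete under guarded rules of bounded arity with arbitrary heads.*

*Proof.* In Proposition 22, $\kappa$ is at most exponential in the input, and it is polynomial when $a$ is fixed. When $\mathcal R$ and $q$ are fixed, $\kappa$ and $\ell$ are constants. The lower bounds are those of Section 2.4, as linear rules have side arity 0. ∎

## 5 CRPQ Answering under Weakly Frontier-Tame and Warded Rules: Upper Bound

Variables that can only be mapped to constants need no guard. Following Calì et al. (2013), the *affected* positions of $\mathcal R$ form the least set of predicate positions that contains:

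- the head positions of existential variables;
- the head positions of each frontier variable whose body occurrences are all at affected positions.

A body variable is *harmful* if all its body occurrences are at affected positions, and *harmless* otherwise. In $\mathsf{chase}(I,\mathcal R)$, nulls occur only at affected positions, so triggers map harmless variables to constants.

We call $\mathcal R=\mathcal G\cup\mathcal S$ *weakly frontier-tame* if $\mathcal S$ is sticky and, in each rule of $\mathcal G$, the harmful frontier variables are covered and so are the harmful variables of each upper body atom. For $\mathcal S=\emptyset$, these are the *weakly frontier-guarded* sets (Baget et al., 2011), which include the weakly guarded ones.

A ruleset is *warded* (Gottlob and Pieris, 2015) if every rule with a harmful frontier variable has a body atom, its *ward*, that contains all harmful frontier variables and shares only harmless variables with the other body atoms. All linear rulesets and all Datalog programs are warded.

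We move the constants into the predicate names. The *shape* of an atom $\alpha$ records its predicate, the positions that hold constants, and these constants. Let $\mathsf{enc}(\alpha)$ have the shape of $\alpha$ as its predicate, which is fresh, and the non-constant arguments of $\alpha$ as its arguments. Define the following sets.

- $I^e$ consists of $\mathsf{enc}(I)$ and a fact $\mathsf{is}_c(c)$ for each constant $c$ of $I$.
- $\mathcal R^e$ contains a rule $\mathsf{enc}(\sigma(\rho))$ for each $\rho\in\mathcal R$ and each substitution $\sigma$ of some body variables, including all harmless ones, by constants of $I$.
- $\mathcal D$ contains one *decoding rule* for each shape. For the shape $p(c,\_,d)$, it is $p_{(c,\_,d)}(x_2)\wedge\mathsf{is}_c(x_1)\wedge\mathsf{is}_d(x_3)\to p(x_1,x_2,x_3)$. The other shapes are treated in the same way, with a distinct variable for each position.

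There are $M^{O(\ell)}$ rules in all, each of length $O(\ell)$.

**Lemma 24.** *We have $(I,\mathcal R)\models q$ if and only if $(I^e,\mathcal R^e\cup\mathcal D)\models q$. If $\mathcal R$ is weakly frontier-tame, then $\mathcal R^e\cup\mathcal D$ is frontier-tame.*

*Proof.* A trigger $(\rho,\pi)$ in a chase sequence of $(I,\mathcal R)$ corresponds to a trigger of $\mathsf{enc}(\sigma(\rho))$, where $\sigma$ is the part of $\pi$ with constant values. Encoded atoms contain no constants, so every trigger of $\mathcal R^e$ on them arises in this way. Thus $\mathsf{enc}$ turns a chase sequence of $(I,\mathcal R)$ into one of $(\mathsf{enc}(I),\mathcal R^e)$. The decoding rules then add exactly the atoms of $\mathsf{chase}(I,\mathcal R)$, and these trigger no further rule. This proves the equivalence.

Take $\mathcal S^e\cup\mathcal D$ as the sticky part. To $\mathsf{enc}(\sigma(\rho))$ assign the variables of $K_\rho$ that are not substituted. To a decoding rule assign all its variables. Conditions (S1) and (S2) are immediate. For (S3) between two encoded rules, atoms of the same shape have the same non-constant positions, so the variable provided by the original condition is not substituted. For decoding rules, (S3) holds because all their variables are assigned and their head predicates occur in no body.

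Shapes of base predicates are base, and only harmful body variables survive in $\mathcal G^e$. The covering conditions follow. ∎

**Theorem 25.** *For rules with arbitrary heads, CRPQ answering is:*

1. *2ExpTime-complete in combined complexity and ExpTime-complete in data complexity under weakly frontier-tame rules;*
2. *ExpTime-complete in combined complexity and PTime-complete in data complexity under warded rules.*

*Proof.* The lower bounds come from guarded rules, weakly guarded rules and Datalog (Section 2.4).

(1) By Lemma 24 and Proposition 22(1), the problem is decidable in time $2^{M^{\mathrm{poly}(\ell)}}$. This is doubly exponential, and singly exponential when $\ell$ is fixed.

(2) By wardedness, each rule of $\mathcal R^e$ has the form $\gamma\wedge\varphi\to\exists\mathbf z\,H$, where $\gamma$ is an atom and the possibly empty conjunction $\varphi$ shares no variable with $\gamma$ or $H$. If the original rule has no harmful frontier variable, we take for $\gamma$ a fresh nullary atom and add it to $I^e$.

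Let $\mathcal R_0=\emptyset$. Let $\mathcal R_{i+1}$ contain $\gamma\to\exists\mathbf z\,H$ whenever $(I^e,\mathcal R_i)$ entails the existential closure of the corresponding $\varphi$. The sequence is increasing, and it reaches its limit $\mathcal R_\infty$ after at most $|\mathcal R^e|$ rounds.

By induction, every model of $(I^e,\mathcal R^e)$ satisfies $\mathcal R_\infty$. Conversely, $\mathsf{chase}(I^e,\mathcal R_\infty\cup\mathcal D)$ satisfies $\mathcal R^e$. Indeed, $\mathcal D$ creates no encoded atoms, so any $\varphi$ that holds in this chase is entailed by $(I^e,\mathcal R_\infty)$, and the corresponding rule is in $\mathcal R_\infty$. Hence $\mathcal R_\infty\cup\mathcal D$ and $\mathcal R^e\cup\mathcal D$ entail the same CRPQs from $I^e$.

The sets $\mathcal R_i$ and $\mathcal R_\infty\cup\mathcal D$ are tame and have no side atoms. We make $M^{O(\ell)}$ entailment tests, each in time $M^{\mathrm{poly}(\ell)}$ by Proposition 22(3). This gives both upper bounds. ∎

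## 6 Nested CRPQ Answering under the Guarded Family: Upper Bound

In a *nested CRPQ*, a transition may also be labeled by a *test*. It then stays at the current term $t$ and requires the test to hold there. A test is either a unary predicate, or an expression $\Lambda_{s,f}$ over an automaton of smaller nesting depth. The latter holds at $t$ if $\Lambda_{s,f}(t,t')$ holds for some $t'$. Nested CRPQs are preserved by homomorphisms, so they too can be evaluated on the chase.

We compile tests into rules, as Bienvenu et al. (2014) do for description logics. We add a fact $\mathsf{dom}(c)$ for each constant $c$ of the instance. For each test $E$, from the innermost outwards, we replace the label $E$ by a fresh binary predicate $\mathsf{loop}_E$. If $E$ is a unary predicate, we add the rule $E(x)\to\mathsf{loop}_E(x,x)$. If $E=\Lambda_{s,f}$, we take fresh unary predicates $\mathsf{acc}_{E,s'}$ and add:

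- $p(x_1,\dots,x_k)\to\mathsf{acc}_{E,f}(x_i)$, for all $i$, where $p$ is $\mathsf{dom}$ or a predicate of $\mathcal R$;
- $r(x,y)\wedge\mathsf{acc}_{E,s_2}(y)\to\mathsf{acc}_{E,s_1}(x)$ for each transition $(s_1,r,s_2)$ of the automaton of $E$, reading $r^-(x,y)$ as $r(y,x)$;
- $\mathsf{acc}_{E,s}(x)\to\mathsf{loop}_E(x,x)$.

In the rest of this section, input instances contain their $\mathsf{dom}$-facts and no $\mathsf{acc}$- or $\mathsf{loop}$-facts.

**Lemma 26.** *This translation is a polynomial reduction from nested CRPQ answering to CRPQ answering. The new rules and query do not depend on $I$. It preserves guardedness, frontier-guardedness and weak frontier-guardedness, and it adds only unary side atoms.*

*Proof.* The new rules create no nulls and have fresh head predicates. The new chase is therefore the old one closed under these rules, and the affected positions of the old predicates do not change. By induction on the nesting depth, and then on the lengths of runs and of derivations, $\mathsf{acc}_{E,s'}(t)$ holds exactly when $\Lambda_{s',f}(t,t')$ holds for some $t'$. So $\mathsf{loop}_E$ consists of the pairs $(t,t)$ such that $E$ holds at $t$. Finally, all new rules are guarded and have only unary side atoms. ∎

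Call a fixed ruleset *easy* for a class of queries if entailment of each fixed query of the class is in NL.

**Lemma 27.** *A frontier-guarded ruleset that is easy for CQs is easy for CRPQs.*

*Proof.* Use $\mathcal H$ and $\Sigma$ from the frontier-tame case of Section 4.2, with $\mathcal S=\emptyset$. Let $\hat I$ extend $I$ by all $\Sigma$-atoms over its constants whose intended interpretation is entailed by $(I,\mathcal R)$. After marking the tuple, membership of an atom in $\hat I$ is entailment of a fixed CQ, so it is in NL.

Apply Definition 14 to $\hat I$ in place of $I$. The proof of the equivalence in Proposition 22 still applies, because $\hat I$ contains $I$ and holds in every model of $(I,\mathcal R)$ under the intended interpretations. By Lemma 15, all $\Sigma$-atoms of $F_0$ hold in these models. Hence $F_0=\hat I$, and $I'$ is computable from $\hat I$ in logarithmic space.

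The set $\mathcal L$ is fixed and linear, so testing $(I',\mathcal L)\models q$ is in NL (Baget et al., 2026). Since NL is closed under complement, the atoms of $I'$ can be recomputed whenever they are needed, and the whole procedure is in NL. ∎

**Theorem 28.** *For rules with arbitrary heads, nested CRPQ answering has the following combined and data complexities:*

1. *ExpTime-complete and NL-complete under linear rules;*
2. *ExpTime-complete and PTime-complete under guarded rules of side arity at most $a$, for every fixed $a\ge1$;*
3. *2ExpTime-complete and PTime-complete under guarded and under frontier-guarded rules;*
4. *2ExpTime-complete and ExpTime-complete under weakly frontier-guarded rules.*

*Moreover, every frontier-guarded ruleset that is easy for CQs is easy for nested CRPQs.*

*Proof.* The lower bounds are in Section 2.4. All upper bounds except NL follow from Lemma 26 and Theorems 23 and 25. Linear rules are easy for CQs, so it remains to prove the last sentence.

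List the tests of a fixed query as $E_1,\dots,E_m$, inner tests first. Let $\mathcal R_i$ be $\mathcal R$ together with the rules for $E_1,\dots,E_i$. We show by induction that $\mathcal R_i$ is easy for CRPQs. For $i=0$, this is Lemma 27.

A CQ under $\mathcal R_i$ translates into a CRPQ under $\mathcal R_{i-1}$ as follows. For each atom $\mathsf{loop}_{E_i}(x,x')$, identify $x$ with $x'$, and replace the atom by the body of the rule that derives it. Then replace each atom $\mathsf{acc}_{E_i,s'}(x)$ by $\Lambda_{s',f}(x,y)$, with $y$ fresh. The description of the chase in the proof of Lemma 26 shows that this preserves entailment. So $\mathcal R_i$ is easy for CQs, and by Lemma 27 it is easy for CRPQs. The case $i=m$ and Lemma 26 finish the proof. ∎

## 7 Nested CRPQ Answering under Sticky Rules: Undecidability

Theorem 23 allows sticky rules and Theorem 28 allows tests. The two cannot be combined. The same construction shows that the restriction to base guards in Theorem 23 cannot be dropped, even for one linear rule.

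**Theorem 29.** *There is a fixed KB with a sticky ruleset over which nested CRPQ answering is undecidable. After adding one linear rule to it, CRPQ answering is undecidable.*

*Proof.* Let $I=\{\mathsf{inc}(0,1),\ \mathsf{zero}(0,0),\ \mathsf{conf}(0,0,c),\ \mathsf{start}(c)\}$. The rules
$$\mathsf{inc}(u,v)\to\exists w\ \mathsf{inc}(v,w),\qquad \mathsf{inc}(u,v)\to\mathsf{dec}(v,u)$$
build a copy of $\mathbb N$ with its successor and predecessor relations. For $o\in\{\mathsf{inc},\mathsf{dec},\mathsf{zero}\}$ and $i\in\{1,2\}$, add the rules
$$\begin{aligned}
\mathsf{conf}(x_1,x_2,z)\wedge o(u,v)&\to\exists z'\ \mathsf{step}_{o,i}(x_1,x_2,z,u,v,z'),\\
\mathsf{step}_{o,i}(x_1,x_2,z,u,v,z')&\to\mathsf{conf}(y_1,y_2,z')\wedge e_{o,i}(z,z'),\\
\mathsf{step}_{o,i}(x_1,x_2,z,x_i,v,z')&\to\mathsf{ok}(z',x_i),
\end{aligned}$$
where $y_i$ stands for $v$ and $y_{3-i}$ for $x_{3-i}$. Take $K_\rho=\{x_i\}$ for the rules in the last line, and $K_\rho=\emptyset$ for all others. Since $\mathsf{ok}$ occurs in no body, the ruleset is sticky.

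Call $z$ a *node* of the chase, with *value* $(n_1,n_2)$, if $\mathsf{conf}(n_1,n_2,z)$ holds. Each node other than $c$ is the last argument of exactly one $\mathsf{step}$-atom, so every node has exactly one value.

A node with value $(n_1,n_2)$ has one $e_{o,i}$-successor for each pair $(u,v)$ in the relation $o$. The value of that successor is obtained by replacing $n_i$ with $v$. It has an outgoing $\mathsf{ok}$-edge exactly when $u=n_i$. Let $E$ be the test "there is an outgoing $\mathsf{ok}$-edge". Following $e_{o,i}$ and then passing $E$ is thus possible exactly when the operation $o$ can be applied to counter $i$, and it leads to a node with the resulting value.

A two-counter machine is a finite automaton over the six operations $(o,i)$, with an initial state $s_0$ and a halting state $f$. Replace each transition labeled $(o,i)$ by two consecutive transitions, labeled $e_{o,i}$ and $E$. The query
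$$\exists x,y.\ \mathsf{start}(x)\wedge\Lambda_{s_0,f}(x,y)$$
is entailed if and only if the machine halts from $(0,0)$. This is undecidable (Minsky, 1967).

For the second claim, add the rule $\mathsf{ok}(z,x)\to\mathsf{good}(z,z)$ and use the label $\mathsf{good}$ in place of $E$. ∎

## 8 Related Work

The closest work is that of Baget et al. (2026). We follow their overall plan, which is to linearize and then run an algorithm that tolerates a large output. Our table of shortcuts plays the role of their table of loops, which goes back to Bienvenu et al. (2015). The latter paper also rewrites CRPQs by repeatedly removing a deepest variable. Both papers use the forest shape of the chase. Section 3 uses the order in which nulls are created instead, and relies on stickiness to bound what must be remembered.

Linearization of guarded rules is due to Gottlob et al. (2014). Amarilli and Benedikt (2026) introduced bounds on the side signature and proved an ExpTime bound for CQs under guarded rules of bounded side arity, also with several head atoms. Theorem 23(2) extends that bound to CRPQs and to tame rules. Tameness comes from Gottlob et al. (2013), who studied CQs. We use the version that restricts the interaction at the level of predicates. Our covering condition resembles the one that Amarilli et al. (2018) impose on distinguished order predicates. Auxiliary predicates for subqueries are a standard tool for frontier-guarded rules (see Bárány et al., 2018). So is the partial grounding used in Section 5 (see Krötzsch and Rudolph, 2011).

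Without a sticky part, decidability for the classes considered here already follows from the result of Feller et al. (2023) on universal models of finite clique-width, which gives no complexity bound. Guarded negation logic with unguarded parameters (Benedikt et al., 2016) or with transitive closure (Figueira et al., 2026) expresses frontier-guarded rules together with the negation of a path query. Satisfiability of the latter logic is 2ExpTime-complete, which yields the combined bound in Theorem 28(3), even for more expressive queries. These satisfiability bounds do not yield our ExpTime, PTime or NL bounds, and they do not cover sticky rules.

Ostropolski-Nalewaja and Rudolph (2024) proved that RPQ answering is decidable under sticky rules, with no complexity bound, and left CRPQs open. They also proved undecidability for first-order rewritable rulesets in general, and for a mild extension of RPQs under sticky rules. Theorem 29 is in the spirit of these negative results, and shows that a single XPath test suffices. Nested path queries over description logics were studied by Bienvenu et al. (2014) and Stefanoni et al. (2014).

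## 9 Conclusion

The known bounds for CRPQs under guarded rules do not depend on atomic heads or on a tree-like chase. The 2ExpTime and PTime bounds hold for all frontier-tame rules, and the ExpTime bound holds for tame rules of bounded side arity. Nested tests preserve these bounds for guarded and frontier-guarded rules, but lead to undecidability with sticky rules.

Two cases are not settled here. We have not determined the complexity when the upper atoms in frontier-guarded bodies are not covered. We have also not treated nested queries under warded rules, since the translation of Section 6 does not preserve wardedness.
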